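# Nonparametric stochastic frontiers: What can be cross-validated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm left out of the sample reveals neither its frontier nor its inefficiency. This paper asks whether cross-validation can still choose the bandwidth of the local linear likelihood estimator optimally for these quantities. We consider all smooth, nondegenerate criteria that average a fixed function of the held-out output and the fitted parameter value. The model is correctly specified, the parameter set and kernel support are compact, and the boundary is trimmed.

Let the noise be normal, and let inefficiency belong to a known scale family with all moments finite and zero in its support. We prove that an asymptotically optimal criterion for the frontier exists if and only if the inefficiency is not gamma distributed. Thus one exists in the half-normal model, where we give it in closed form, and none exists in the exponential model. For the efficiency scores, none exists in either model. The criterion originally proposed with the estimator is optimal for no loss. In homoscedastic half-normal models it is inconsistent for strictly convex production frontiers and loses a power of the sample size for strictly concave ones. A two-stage selector, using any consistent pilot computed from separate data, restores optimality.

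*JEL classification:* C13; C14

*Keywords:* Stochastic frontier; Local maximum likelihood; Cross-validation; Efficiency scores; Scoring rules

## 1. Introduction

Efficiency measurement compares what a firm produces with what it could have produced. The second quantity is never observed. The stochastic frontier (SF) model of Aigner et al. (1977) and Meeusen and van den Broeck (1977) recovers it from

$$Y=r(X)-u+v,$$

where $r$ is the frontier, $u\ge0$ is inefficiency and $v$ is noise. Firms are then scored by $\mathrm E(u\mid X,Y)$, as in Jondrow et al. (1982).

Kumbhakar, Park, Simar and Tsionas (2007), hereafter KPST, let the frontier and both error scales be unknown functions and estimate them by local maximum likelihood. Their bandwidth minimizes

$$\frac1n\sum_{i=1}^n\big[Y_i-\hat r^{(i)}(X_i)+\hat u_i^{(i)}\big]^2,\tag{1.1}$$

where $\hat u_i^{(i)}$ is the Jondrow formula evaluated at $Y_i$ and at the leave-one-out estimates.

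In regression, cross-validation is asymptotically optimal (Härdle and Marron, 1985), because a held-out response is an unbiased measurement of the target. No such measurement is available for a frontier. Likelihood cross-validation (see, e.g., Park et al., 2015) aims at the conditional density, and least squares cross-validation (Simar et al., 2017) aims at conditional moments. Other targets can be approached through preliminary estimates (Fan et al., 1998; van der Laan and Dudoit, 2003). We know of no analysis of (1.1), and of no result saying which targets of a local likelihood model can be cross-validated without a preliminary estimate.

This paper answers both questions for smooth, nondegenerate criteria that depend only on the held-out output and the fitted parameter value. The density of $Y$ may satisfy second-order differential equations in its parameters, and the expectation of every function of $Y$ inherits them. Under a constant rank condition, we show that these equations are the only obstruction to optimal cross-validation. We then determine when they obstruct the frontier loss. Among the scale families considered, this happens exactly for gamma inefficiency.

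Several of our tools have antecedents. A proper scoring rule induces a metric on a parametric family (Dawid, 2007), and we need a local converse. Integrability restrictions on losses over rich classes of distributions are known as Osband's principle (Fissler and Ziegel, 2016; Dimitriadis et al., 2022). Our reduction to linear algebra follows the device that Nash (1956) used for isometric embeddings. Projection on higher derivatives of the density appears in Waterman and Lindsay (1996) and Bonhomme et al. (2026). The latter assume a nonsingular Gram matrix, whereas our obstructions come from its singularity. The two differential equations of the normal–half-normal, or skew-normal, density appear in other coordinates in Ho and Nguyen (2019).

Section 2 sets out the model and the main results. Section 3 gives two optimal selectors, Section 4 works through examples, and Section 5 concludes. Section 6 contains the regularity conditions and the proofs.

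## 2. Main results

### 2.1. The model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. The covariate has density $p$ on $[0,1]^d$. Given $X=x$, the output has density $g(y,\theta(x))$, where $g$ is known and $\theta(x)$ lies in a compact convex set $\Theta\subset\mathbb R^k$. We call $(p,\theta)$ a data generating process (DGP). Write $q=\log g$, $\mathrm E_t$ for expectation under $g(\cdot,t)$, and $\rho(t)$ for the Fisher information. Conditions (A1)–(A4) of Section 6.1 hold throughout.

Let $K_h=h^{-d}K(\cdot/h)$. The estimator $\hat\theta_h(x)$ is the intercept of the maximizer of

$$\sum_{i=1}^n q\big(Y_i,\theta_0+\theta_1(X_i-x)\big)K_h(X_i-x)$$

over affine functions that map $x+[-h,h]^d$ into $\Theta$. Ties are broken lexicographically.

A *loss* is a smooth function $D(t,\tau)\ge0$ with $D(\tau,\tau)=0$ whose matrix

$$W(\tau)=\tfrac12\nabla_t^2D(t,\tau)\big|_{t=\tau}$$

is nonzero for every $\tau$. With a weight $\omega$ that trims the boundary, the integrated loss is

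$$R(h)=\int D\big(\hat\theta_h(x),\theta(x)\big)\,\omega(x)p(x)\,dx .$$

For a function $\ell(y,t)$ that is regular in the sense of Section 6.1, put

$$CV(h)=\frac1n\sum_{i=1}^n\omega(X_i)\,\ell\big(Y_i,\hat\theta_h^{(i)}(X_i)\big),$$

$$G(t)=\mathrm E_t\nabla_t\ell(Y,t),\qquad H(t)=\tfrac12\mathrm E_t\nabla_t^2\ell(Y,t).$$

We call $\ell$ a *criterion* if it is nondegenerate, meaning that $G$ and $H$ do not both vanish identically. The selected bandwidth $\hat h$ minimizes $CV$ over the grid

$$\mathcal H_n=\{h=h_0e^{-j/\log n}:\ j=0,1,\dots,\ \ nh^d\ge\log n\}.$$

Here $h_0$ is fixed and sufficiently small. How small may depend on the DGP, $\ell$ and $D$.

Let $\kappa_0=\int K^2$, let $\mu_2$ be the second moment of the kernel, and let $b=\mu_2\Delta\theta/2$, where $\Delta$ is the Laplacian. Define

$$A=\int G(\theta)^\top b\;\omega p,\qquad B_H=\int b^\top H(\theta)\,b\;\omega p,\qquad V_H=\kappa_0\int\operatorname{tr}\{H(\theta)\rho(\theta)^{-1}\}\,\omega ,$$

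and define $B_W$ and $V_W$ likewise. Always $V_W>0$. The DGP is *curved* for $D$ if $B_W>0$.

We say that $\ell$ is *optimal for $D$* if, at every curved DGP and for all sufficiently small $h_0$,

$$R(\hat h)\Big/\min_{h\in\mathcal H_n}R(h)\ \xrightarrow{p}\ 1.\tag{2.1}$$

### 2.2. General case

The first theorem describes what a criterion selects.

**Theorem 2.1.** *At a curved DGP, $\min_{\mathcal H_n}R$ has exact order $n^{-4/(d+4)}$ in probability. Moreover, there are constants $c,C>0$ such that the following hold.*

*(i) If $A<0$, then $\hat h>h_0/2$ and $R(\hat h)\ge c$ with probability tending to one.*

*(ii) If $A>0$, then $\hat h\le Cn^{-1/(d+2)}$ and $R(\hat h)\ge cn^{-2/(d+2)}$ with probability tending to one.*

*(iii) If $G\equiv0$ and $B_H,V_H>0$, the ratio in (2.1) converges in probability to*

$$\frac{d\gamma^4+4\gamma^{-d}}{d+4},\qquad\text{where }\ \gamma^{d+4}=\frac{V_HB_W}{B_HV_W}.$$

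An *identity at $t$* is an operator $L=\sum c_{ij}\partial_i\partial_j+\sum c_i\partial_i$, acting on the parameter, such that $Lg(y,t)=0$ for almost every $y$. We write $L[W]=\sum c_{ij}W_{ij}$.

**Theorem 2.2.** *(i) A criterion is optimal for $D$ if and only if $G\equiv0$ and $H\equiv cW$ for a constant $c>0$.*

*(ii) Suppose that the space of identities at $t$ has the same dimension for all $t\in\Theta$. An optimal criterion for $D$ exists if and only if there is a smooth function $e$ on $\Theta$ such that*

$$Le(t)+2L[W(t)]=0\quad\text{for every }t\text{ and every identity }L\text{ at }t.\tag{2.2}$$

*This condition may be checked in any smooth coordinates.*

With two or more identities, (2.2) is an overdetermined system for the single function $e$. Its solvability then restricts the loss.

### 2.3. Stochastic frontier case

Let $T\ge0$ have a known, nondegenerate distribution with all moments finite and with zero in its support. Given $X=x$, let

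$$Y=r(x)-a(x)T+v,\qquad v\sim\mathcal N(0,\sigma_v^2(x)),\tag{2.3}$$

with $T$ and $v$ independent. Thus $u=aT$. We calculate in the coordinates $(r,a,s)\in\mathbb R\times(0,\infty)^2$, where $s=\sigma_v^2/2$. The estimator may use any smooth coordinates on this space.

For $T\sim|\mathcal N(0,1)|$, KPST use the coordinates $(r,\log\sigma^2,\log\lambda)$, where $\sigma^2=a^2+\sigma_v^2$ and $\lambda=a/\sigma_v$.

Let $U(y,t)=\mathrm E_t(u\mid Y=y)$ be the efficiency score. The *frontier loss* and the *score loss* are

$$D_r(t,\tau)=\{r(t)-r(\tau)\}^2,\qquad D_U(t,\tau)=\mathrm E_\tau\{U(Y,t)-U(Y,\tau)\}^2 .$$

The second is the excess mean squared error in predicting the inefficiency of a new firm. Criterion (1.1) corresponds to $\ell=(y-r+U)^2$.

**Theorem 2.3.** *In the half-normal model with the coordinates of KPST, the criterion $(y-r+U)^2$ is optimal for no loss. For both $D_r$ and $D_U$ the following hold.*

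*(i) Suppose that $\log\sigma^2$ and $\log\lambda$ are affine in $x$ and that $\omega\Delta r\not\equiv0$. If $\Delta r\ge0$, Theorem 2.1(i) applies and the estimator is inconsistent. If $\Delta r\le0$, Theorem 2.1(ii) applies.*

*(ii) Theorem 2.1(i) also applies to some heteroscedastic DGPs with an increasing, strictly concave frontier.*

Whether another criterion can do better depends on the distribution of inefficiency.

**Theorem 2.4.** *In model (2.3), an optimal criterion for the frontier loss exists if and only if $T$ does not have a gamma distribution.*

**Theorem 2.5.** *(i) Let $T$ be half-normal. Consider a loss whose matrix $W$, in the coordinates $(r,a,s)$, is free of $r$ and real analytic in $(a,s)\in(0,\infty)^2$. It has an optimal criterion if and only if*

$$\partial_a^2W_{rr}=\partial_s\{W_{rr}+a\,\partial_aW_{rr}-W_{aa}+aW_{as}\}.\tag{2.4}$$

*(ii) If $T$ is half-normal or gamma, the score loss has no optimal criterion.*

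The negative statements hold for every admissible $\Theta$, however small. They are therefore not caused by the singularity of the information at zero inefficiency, which lies outside $\Theta$.

## 3. Practical computations

### 3.1. A criterion for the half-normal frontier

Let $He_j$ be the monic Hermite polynomials for the standard normal distribution, and let $z=(y-r)/\sigma_v$. Section 6.7 verifies that

$$\ell=\sigma_v^2+a^2\left\{\frac{11}5-\frac{16He_4(z)}{\lambda^4}+\frac{128He_6(z)}{15\lambda^6}-\frac{17He_8(z)}{15\lambda^8}+\frac{He_{10}(z)}{25\lambda^{10}}\right\}\tag{3.1}$$

is optimal for the frontier loss. Its high degree makes it very noisy, so it serves mainly as an explicit check on Theorem 2.4. Formula (6.9), with $e=\sigma^2$, gives the criterion of least variance among those with the same $e$, $G$ and $H$.

### 3.2. Bandwidth selection in two stages

The obstructions disappear if the validation function may depend on a pilot estimate. Put

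$$\xi(y,t)=\rho(t)^{-1}\nabla q(y,t),\qquad \mu(t,t_0)=\mathrm E_t\,\xi(Y,t_0),$$

$$\ell(y,t;t_0)=\{\xi(y,t_0)-\mu(t,t_0)\}^\top W(t_0)\{\xi(y,t_0)-\mu(t,t_0)\}.$$

**Theorem 3.1.** *Let $\tilde\theta$ be a $\Theta$-valued pilot, independent of the sample, with $\int|\tilde\theta-\theta|\,\omega\to0$ in probability. Use $\ell(\cdot,\cdot\,;\tilde\theta(X_i))$ in the $i$th term of $CV$. Then, for any loss, (2.1) holds at every curved DGP.*

No rate is required of the pilot. It can be a local likelihood fit to $\lfloor\sqrt n\rfloor$ observations set aside in advance. Setting them aside does not change the minimal loss to first order.

## 4. Illustrations

### 4.1. Example 1: production and cost frontiers

Examples 3 and 5 of KPST have one input, homoscedastic errors and a strictly concave frontier. With our kernel and trimming, (1.1) selects a bandwidth of order at most $n^{-1/3}$, whereas $n^{-1/5}$ is optimal. The integrated squared error has order at least $n^{-2/3}$, whereas $n^{-4/5}$ is attainable.

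Now take the same functions as cost frontiers, so that $Y=r+u+v$. Changing the sign of $Y$ gives a convex production frontier, and the selector is inconsistent. The reason is that (1.1) rewards, to first order, a frontier moved away from the data.

### 4.2. Example 2: likelihood cross-validation

For $\ell=-q$ we have $G\equiv0$ and $H=\rho/2$. By Theorem 2.1(iii), the selected bandwidth has the right order for the frontier. Its efficiency can nevertheless be arbitrarily low. In the coordinates of KPST, add to $\log\lambda$ an oscillation of small amplitude and large curvature. This makes $B_H$ arbitrarily large while $B_W$, $V_H$ and $V_W$ barely change. Hence $\gamma\to0$ and the limiting ratio is unbounded.

### 4.3. Example 3: lognormal inefficiency

Theorem 2.5(ii) does not extend to every distribution. If $\log T\sim\mathcal N(0,1)$, the Laplace transform of $T$ has Taylor coefficients $M_j=(-1)^je^{j^2/2}/j!$ at $0+$. A relation (6.11) below would give

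$$\{c_0j(j-1)+c_1j\}M_j+\{c_2(j-1)+c_4\}M_{j-1}+\{c_3(j-2)+c_5\}M_{j-2}=0$$

for all $j\ge2$. Since $|M_j/M_{j-1}|$ grows exponentially, all coefficients vanish. The only identity, up to a factor, is then $\partial_r^2-\partial_s$. For the score loss, $e=2\int_1^sW_{rr}\,ds'$ solves (2.2), so the scores can be cross-validated.

## 5. Conclusions

For the class of criteria studied here, optimal cross-validation reduces to a linear system of differential equations. The two standard SF specifications behave differently: the half-normal frontier can be cross-validated and the exponential frontier cannot. In neither can the efficiency scores be cross-validated. Criterion (1.1) can be inconsistent in a correctly specified homoscedastic model, while the two-stage selector is optimal for every smooth loss.

The results are asymptotic and concern a fixed curved DGP, a scalar bandwidth and a trimmed criterion. They do not cover the Gaussian kernel used in the computations of KPST. The impossibility statements do not cover degenerate functions $\ell$, or rules that use the fitted slopes or the bandwidth itself.

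## 6. Regularity conditions and proofs

### 6.1. Regularity conditions

Smooth means infinitely differentiable. A measurable function $f(y,t)$ is *regular* if it is smooth in $t$ and, for every multi-index $\alpha$ and every $m\ge0$,

$$\int\sup_{t\in\Theta}|\partial_t^\alpha f(y,t)|^m\,\sup_{t\in\Theta}g(y,t)\,dy<\infty .$$

- **(A1)** $\Theta$ is compact and convex with nonempty interior, $q$ is regular, $t\mapsto g(\cdot,t)$ is one-to-one, and $\rho(t)$ is positive definite.
- **(A2)** On $[0,1]^d$, $p$ is positive and Lipschitz, and $\theta$ is $C^3$ with values in the interior of $\Theta$.
- **(A3)** $K$ is a bounded symmetric density supported in $[-1,1]^d$, with $\int zz^\top K(z)\,dz=\mu_2I_d$.
- **(A4)** $\omega\ge0$ is Lipschitz, is not identically zero, and has compact support in $(0,1)^d$.

For regular $\ell$, the function $S(t,\tau)=\mathrm E_\tau\ell(Y,t)$ is smooth and may be differentiated under the integral.

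**Lemma 6.1.** *For any compact convex $\Theta$ with nonempty interior, model (2.3) satisfies (A1). Also $U$ is regular, and $D_r$ and $D_U$ are losses with $W_{rr}>0$.*

**Proof.** Put $\varepsilon=y-r$, so that $g=\mathrm E\varphi_{\sigma_v}(\varepsilon+aT)$, where $\varphi_{\sigma_v}$ is the noise density. Let $T_0$ be a median of $T$. Then $g\ge\frac12\varphi_{\sigma_v}(|\varepsilon|+aT_0)$, so $|q|\le C(1+y^2)$. On the event $T>T_0+2|\varepsilon|/a$, the same bound gives $\varphi_{\sigma_v}(\varepsilon+aT)\le2g$. Hence

$$\mathrm E_t(T^j\mid Y=y)\le(T_0+2|\varepsilon|/a)^j+2\mathrm ET^j.\tag{6.1}$$

All derivatives of $q$ and $U$ are polynomials in $y$ and these conditional moments, with smooth coefficients. They are therefore polynomially bounded in $y$. Moreover $\int|y|^m\sup_tg\,dy\le C\mathrm E(1+T)^{m+1}$. This proves regularity.

Let $M(z)=\mathrm Ee^{-zT}$. For $z>0$,

$$\int e^{zy}g(y,t)\,dy=e^{rz+sz^2}M(az).\tag{6.2}$$

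For $j\ge1$ and any $c>0$,

$$|M^{(j)}(z)|/M(z)\le c^j+e^{-cz/2}\,\mathrm ET^j/\mathrm P(T\le c/2).$$

Thus

$$M^{(j)}(z)/M(z)\to0\quad\text{as }z\to\infty.\tag{6.3}$$

In particular $\log M(z)=o(z)$. So (6.2) determines first $s$, then $r$, and then $a$. By (6.3) the functions $zM$, $z^2M$ and $zM'$ are linearly independent, so $\rho$ is positive definite. Finally, $W=\mathrm E_t\nabla U\nabla U^\top$ for the score loss, and $\partial_rU=\operatorname{Var}_t(u\mid Y=y)/\sigma_v^2>0$. □

### 6.2. Two expansions

Put

$$N=nh^d,\qquad\delta=h^2+N^{-1/2},\qquad\eta=h+N^{-1/2},\qquad\xi_j=\xi(Y_j,\theta(X_j)).$$

We write $O_*(c)$ for a random quantity whose $L^m$ norm is at most $C_mc$ for every $m$. The bound is uniform over $h\le h_0$ with $N\ge1$ and over $x$ in the support of $\omega$. We drop the subscript $h$ from $\hat\theta_h$.

**Lemma 6.2.** *For small $h_0$,*

$$\hat\theta(x)-\theta(x)=h^2b(x)+\frac1{np(x)}\sum_jK_h(X_j-x)\xi_j+O_*(\delta\eta).\tag{6.4}$$

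*If $|X_j-x|_\infty>h$, then $\hat\theta(x)=\hat\theta^{(j)}(x)$. Otherwise, conditionally on $X_j$ and uniformly in its value, both estimators equal $\theta(x)+O_*(\delta)$, and*

$$\hat\theta(x)-\hat\theta^{(j)}(x)=\frac{K_h(X_j-x)}{np(x)}\,\xi_j+O_*(\eta/N).\tag{6.5}$$

**Proof.** Let $Z_j=(X_j-x)/h$. Let $\mathcal A$ be the compact convex set of affine maps $\alpha:[-1,1]^d\to\Theta$, identified with their coefficients. Define

$$\mathcal L_n(\alpha)=\frac1n\sum_jK_h(X_j-x)\,q(Y_j,\alpha(Z_j)),\qquad \mathcal L(\alpha)=p(x)\int K(z)\,\mathrm E_{\theta(x)}q(Y,\alpha(z))\,dz .$$

In the $C^2(\mathcal A)$ norm, $\mathrm E\mathcal L_n-\mathcal L=O(h)$. By Rosenthal's inequality, each derivative of $\mathcal L_n-\mathrm E\mathcal L_n$ at a given $\alpha$ is $O_*(N^{-1/2})$, uniformly in $\alpha$. The Sobolev embedding $W^{3,m}(\mathcal A)\subset C^2(\mathcal A)$, for $m>\dim\mathcal A$, gives the same bound for the $C^2$ norm. Given $X_j$, the $j$th summand has norm $O_*(1/N)$. These bounds therefore survive deleting that summand or conditioning on $X_j$.

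By the information inequality, the unique maximizer of $\mathcal L$ is the constant map $\bar\alpha=\theta(x)$. It is interior to $\mathcal A$, and the Hessian there is $-\Sigma$, where

$$\Sigma=p(x)\operatorname{diag}(1,\mu_2,\dots,\mu_2)\otimes\rho(\theta(x)).$$

By compactness there are $c>0$ and a radius, both free of $x$, with the following property. Every function within $c$ of $\mathcal L$ in $C^2$ is maximized in the open ball of that radius around $\bar\alpha$, and has Hessian at most $-cI$ on the ball. For small $h_0$, this applies to $\mathcal L_n$ and its leave-one-out version outside an event of probability $O(N^{-m})$ for every $m$. All terms in (6.4) and (6.5) have bounded moments, so that event is negligible by the Cauchy–Schwarz inequality.

Let $\alpha^*(z)=\theta(x)+h\theta'(x)z$. Then

$$\alpha^*(Z_j)-\theta(X_j)=-\tfrac12h^2\theta''(x)[Z_j,Z_j]+O(h^3).$$

A Taylor expansion shows that $\nabla\mathcal L_n(\alpha^*)=O_*(\delta)$ and that its intercept block is

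$$\rho(\theta(x))\Big\{p(x)h^2b(x)+\frac1n\sum_jK_h(X_j-x)\xi_j\Big\}+O_*(h^3+hN^{-1/2}).$$

By strong concavity, the maximizers $\hat\alpha$ and $\hat\alpha^{(j)}$ both equal $\alpha^*+O_*(\delta)$. On the segments joining these three points, $\nabla^2\mathcal L_n=-\Sigma+O_*(\eta)$. Hence

$$\hat\alpha-\alpha^*=\Sigma^{-1}\nabla\mathcal L_n(\alpha^*)+O_*(\delta\eta),$$

which gives (6.4). In the same way,

$$\hat\alpha-\hat\alpha^{(j)}=\{\Sigma^{-1}+O_*(\eta)\}\nabla\mathcal L_n(\hat\alpha^{(j)}).$$

Only the $j$th summand contributes to this gradient, and $\hat\alpha^{(j)}(Z_j)=\theta(X_j)+O_*(\delta)$. This gives (6.5). □

**Lemma 6.3.** *There is a random variable $C_n$, free of $h$, such that uniformly on $\mathcal H_n$*

$$CV(h)=C_n+Ah^2+O(\delta\eta)+o_p(\eta^2).\tag{6.6}$$

*If $G\equiv0$, then uniformly on $\mathcal H_n$*

$$CV(h)=C_n+B_Hh^4+V_H/N+O(\delta^2\eta)+o_p(\delta^2).\tag{6.7}$$

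*The $O$ terms are nonrandom. Expansion (6.7) also holds for $R(h)$, with $W$ in place of $H$ and with $C_n=0$.*

**Proof.** Let $\bar\delta=\delta$ if $G\equiv0$, and $\bar\delta=\eta$ otherwise. Define

$$J=\int\{S(\hat\theta(x),\theta(x))-S(\theta(x),\theta(x))\}\,\omega p\,dx,$$

let $J^{(i)}$ be its leave-one-out version, and put

$$\zeta_i=\omega(X_i)\{\ell(Y_i,\hat\theta^{(i)}(X_i))-\ell(Y_i,\theta(X_i))\}-J^{(i)} .$$

Up to a term free of $h$, $CV(h)=n^{-1}\sum\zeta_i+n^{-1}\sum J^{(i)}$.

For the first sum we use a stability argument (cf. Bousquet et al., 2020). The variable $\zeta_i$ has mean zero given the other observations, and $\mathrm E\zeta_i^2\le C\delta^2$. Let $\zeta_i^{(j)}$ be its version with observation $j$ also deleted. For $i\ne j$, the conditional centering gives

$$\mathrm E\zeta_i\zeta_j=\mathrm E(\zeta_i-\zeta_i^{(j)})(\zeta_j-\zeta_j^{(i)}).$$

By (6.5), applied to $n-1$ observations, the right side is at most $Ch^d/N^2=C/(nN)$ in absolute value. Hence $n^{-1}\sum\zeta_i$ has $L^2$ norm $O(\delta/\sqrt n)$.

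For the second sum, put $\chi_j=\omega(X_j)G(\theta(X_j))^\top\xi_j$. This has mean zero and is free of $h$. Between $\hat\theta(x)$ and $\hat\theta^{(j)}(x)$, the gradient of $S(\cdot,\theta(x))$ is $G(\theta(x))+O_*(\delta)$. Integrating (6.5) over $|x-X_j|_\infty\le h$ yields

$$J-J^{(j)}=\chi_j/n+O_*(\bar\delta/n).$$

Thus $n^{-1}\sum J^{(i)}=J+O_*(1/n)$, and the Efron–Stein inequality gives

$$\operatorname{Var}\Big(J-n^{-1}\sum\chi_j\Big)\le C\bar\delta^2/n.$$

Absorb $n^{-1}\sum\chi_j$ into $C_n$. Then $CV(h)-C_n-\mathrm EJ$ has $L^2$ norm $O(\bar\delta/\sqrt n)$. The grid has $O(\log^2n)$ points, and $n\bar\delta^2\ge n^{d/(d+4)}$. By Chebyshev's inequality and a union bound, this difference is uniformly $o_p(\bar\delta^2)$.

Finally, (6.4) gives $\mathrm E(\hat\theta-\theta)=h^2b+O(\delta\eta)$ and

$$\mathrm E(\hat\theta-\theta)(\hat\theta-\theta)^\top=h^4bb^\top+\frac{\kappa_0\,\rho(\theta)^{-1}}{Np}+O(\delta^2\eta).$$

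Insert these in the second-order Taylor expansion of $\mathrm EJ$, whose remainder is $O(\delta^3)$. This proves (6.6) and (6.7). The argument for $J$, with $D$ in place of $S$, proves the claim for $R$. □

### 6.3. Proofs of Theorems 2.1 and 2.2

**Proof of Theorem 2.1.** On the grid, $\eta\le h_0+o(1)$. For small $h_0$, with probability tending to one, $R(h)$ therefore lies within a factor of two of $B_Wh^4+V_W/N$ throughout the grid. Its minimizer has exact order $n^{-1/(d+4)}$. At that order the remainders in (6.7) are negligible, and the ratio of adjacent grid points tends to one. So the minimizer is $c_Wn^{-1/(d+4)}\{1+o_p(1)\}$, where $c_W^{d+4}=dV_W/(4B_W)$. Under the conditions of (iii), the same reasoning applies to $CV$. Substitution gives the stated limit.

Now let $A\ne0$. We have $\delta\eta\le h^3+2hN^{-1/2}+N^{-1}$, and $2hN^{-1/2}\le ch^2+1/(cN)$ for every $c>0$. For small $h_0$, with probability tending to one,

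$$|CV(h)-C_n-Ah^2|\le\tfrac12|A|h^2+C/N\quad\text{on }\mathcal H_n .$$

Suppose $A<0$. Then $CV-C_n$ is at most $-\frac12|A|h_0^2+o(1)$ at $h_0$, and at least $-\frac38|A|h_0^2-o(1)$ for all $h\le h_0/2$. So $\hat h>h_0/2$.

Suppose $A>0$. At a grid point of order $n^{-1/(d+2)}$, $CV-C_n$ is at most $C_1n^{-2/(d+2)}$. For $h\ge C_2n^{-1/(d+2)}$ it is at least $(AC_2^2/2-CC_2^{-d})n^{-2/(d+2)}$, which is larger when $C_2$ is large. So $\hat h\le C_2n^{-1/(d+2)}$.

In both cases the bound on $R(\hat h)$ follows from the first paragraph. □

**Proof of Theorem 2.2(i).** Sufficiency is Theorem 2.1(iii) with $\gamma=1$.

For necessity, fix distinct points $x_1,x_2$ where $\omega>0$. Given interior points $t_1,t_2$ of $\Theta$ and vectors $b_1,b_2$, there is an admissible $\theta$ with $\theta(x_i)=t_i$ and $b(x_i)=b_i$. To construct it, take a smooth map into the segment $[t_1,t_2]$ that equals $t_i$ near $x_i$. Add the terms $c^2f((x-x_i)/c)b_i$, where $c$ is small and $f$ is smooth and compactly supported with $f(0)=0$ and $\Delta f(0)=2/\mu_2$.

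Suppose that $G(t_1)\neq0$ at an interior point. Choose $b_1$ with $G(t_1)^\top b_1\ne0$ and $b_1^\top W(t_1)b_1>0$, and let $p$ concentrate near $x_1$. The DGP is curved and $A\ne0$. By Theorem 2.1 the ratio in (2.1) diverges. Hence $G\equiv0$.

At a curved DGP, (2.1) forces $n^{1/(d+4)}\hat h\to c_W$ in probability. By (6.7), $c_W$ must then minimize $z\mapsto B_Hz^4+V_Hz^{-d}$ on $(0,\infty)$. It follows that

$$(B_H,V_H)=c\,(B_W,V_W),\qquad c=V_H/V_W\ge0 .$$

This $c$ does not depend on $p$. Varying $p$ with $\theta$ fixed gives $b^\top\{H(\theta)-cW(\theta)\}b=0$ wherever $\omega>0$.

Fix $(t_1,b_1)$ with $b_1^\top W(t_1)b_1>0$. The equation at $x_1$ determines $c$, whatever $(t_2,b_2)$ may be. The equation at $x_2$ then gives $H\equiv cW$. Nondegeneracy gives $c>0$. □

**Proof of Theorem 2.2(ii).** After rescaling $\ell$, we seek $G\equiv0$ and $H\equiv W$. These conditions say that

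$$S(t,\tau)-S(\tau,\tau)=D(t,\tau)+O(|t-\tau|^3),$$

which does not depend on coordinates. The following argument is valid in any coordinates.

Put $e(t)=S(t,t)$. Let subscripts 1 and 2 denote derivatives in the two arguments of $S$, evaluated on the diagonal. Since $\nabla e=S_1+S_2$, we have $G\equiv0$ if and only if $\nabla e\equiv S_2$. In that case, differentiating along the diagonal gives $S_{11}+S_{12}=0$ and $\nabla^2e=S_{21}+S_{22}$. So $S_{22}=\nabla^2e+2H$. Therefore $G\equiv0$ and $H\equiv W$ hold if and only if, for some smooth $e$ and all $t$,

$$\int\ell g\,dy=e,\qquad\int\ell\,\partial_ig\,dy=\partial_ie,\qquad\int\ell\,\partial_i\partial_jg\,dy=\partial_i\partial_je+2W_{ij}.\tag{6.8}$$

These equations imply (2.2).

Conversely, let $e$ satisfy (2.2). Let $\beta(y,t)$ be the vector with entries $1$, $\partial_ig/g$ and $\partial_i\partial_jg/g$ for $i\le j$. Let $w(t)$ be the vector of right-hand sides in (6.8), and put $\Gamma=\mathrm E_t\beta\beta^\top$.

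A null vector of $\Gamma$ is a relation $cg+Lg=0$. Integration over $y$ gives $c=0$, so $L$ is an identity. Thus (2.2) says that $w$ is orthogonal to the kernel of $\Gamma$. The rank of $\Gamma$ is constant, so its Moore–Penrose inverse $\Gamma^+$ is smooth. Consequently

$$\ell(y,t)=w(t)^\top\Gamma(t)^+\beta(y,t)\tag{6.9}$$

is regular and satisfies $\mathrm E_t\ell\beta=w$, which is (6.8). Any other solution differs from it by a function orthogonal to $\beta$, and so has at least as large a variance. □

### 6.4. Proof of Theorem 2.3

Let $\Lambda(z)=\varphi(z)/\Phi(-z)$ be the standard normal hazard function. Sampford (1953) proved that $0<\Lambda'<1$ and $\Lambda''>0$. The Jondrow formula is

$$U=\frac{\lambda^2}{1+\lambda^2}\left\{\frac\sigma\lambda\,\Lambda\Big(\frac{\lambda\varepsilon}\sigma\Big)-\varepsilon\right\}.$$

Put $\psi=\varepsilon+U=\mathrm E_t(v\mid Y=y)$, so that $\ell=\psi^2$ and $\mathrm E_t\psi=0$. As functions of $\varepsilon$, both $\psi$ and $\psi'$ are strictly increasing and $U$ is strictly decreasing. Hence

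$$G_r=-2\operatorname{Cov}_t(\psi,\psi')<0$$

at every parameter value. By Theorem 2.2(i), $\ell$ is optimal for no loss.

In (i), $b=(\mu_2\Delta r/2,0,0)^\top$. The DGP is curved by Lemma 6.1, and $A$ has the sign opposite to that of $\Delta r$.

For (ii), increasing $\lambda$ with $r$ and $\sigma/\lambda$ fixed multiplies $U$ by an increasing factor that is free of $y$. The component of $G$ in this direction is thus a positive multiple of $\operatorname{Cov}_t(\psi,U)<0$. Starting from an interior point of $\Theta$, keep $\sigma/\lambda$ constant and take

$$\log\lambda(x)=\log\lambda_0+c|x|^2,\qquad r(x)=r_0+c^2\sum_j\log(1+x_j).$$

For small $c>0$ this DGP is admissible and $A<0$. It is curved for $D_r$. It is also curved for $D_U$, because the derivative of $U$ in the above direction is nonzero and dominates for small $c$. □

### 6.5. Proof of Theorem 2.4

By (6.2), $L_1=\partial_r^2-\partial_s$ is always an identity. At any point, every operator of the form considered in Section 2.2 is uniquely a multiple of $L_1$ plus

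$$c_0a^2\partial_a^2+(c_1a+c_2a^2\partial_r+c_3a^3\partial_s)\partial_a+c_4a\partial_r+c_5a^2\partial_s+c_6a^3\partial_r\partial_s+c_7a^4\partial_s^2 .\tag{6.10}$$

Apply this operator to (6.2) and rename $az$ as $z$. By uniqueness of Laplace transforms, it is an identity if and only if

$$c_0z^2M''+zQ(z)M'+(c_4z+c_5z^2+c_6z^3+c_7z^4)M=0\quad(z>0),\tag{6.11}$$

where $Q=c_1+c_2z+c_3z^2$. This condition is the same at every parameter value, so Theorem 2.2(ii) applies. Dividing (6.11) by $z^4M$, and then by $z^3M$, and using (6.3) shows that $c_7=c_6=0$.

**Lemma 6.4.** *If $T$ is not gamma, the relations (6.11) form a space of dimension at most one, and any nonzero relation has $(c_0,c_1)\neq(0,0)$.*

**Proof.** The function $F=-M'/M$ is positive and continuous on $[0,\infty)$ and tends to zero at infinity. Relation (6.11) reads

$$c_0z^2(F^2-F')=zQF-c_4z-c_5z^2 .\tag{6.12}$$

If every nonzero relation has $c_0\neq0$, both claims hold. So suppose that a nonzero relation has $c_0=0$. Then $Q\ne0$ and $F=(c_4+c_5z)/Q$ is rational.

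In lowest terms, the denominator of $F$ has degree one or two and does not vanish at zero. Degree one would give $F=\nu/(z+c)$ with $\nu,c>0$. Then $M=(1+z/c)^{-\nu}$ and $T$ would be gamma. So the degree is two, and $Q$ is a constant multiple of this denominator. Hence $c_1=Q(0)\ne0$, and the relations with $c_0=0$ form a line.

It remains to exclude a further relation with $c_0\ne0$. By (6.12), $F^2-F'$ would then have, at each complex pole of $F$, a pole of no higher order than that of $F$. This rules out a double pole. At a simple pole with residue $c$ it requires $c^2+c=0$, so both residues equal $-1$. But then $zF(z)\to-2$, which contradicts $F>0$. □

For the frontier loss, $W_{rr}=1$ and the other entries vanish. Suppose that $T$ is not gamma, and try $e=2s+f(a)$. Then $L_1e+2L_1[W]=0$. By Lemma 6.4 there is at most one more equation in (2.2), namely

$$c_0a^2f''+c_1af'+2c_5a^2=0 .$$

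It has a smooth solution on $(0,\infty)$ because $(c_0,c_1)\neq(0,0)$. An optimal criterion therefore exists.

Now let $T$ be gamma with shape $\nu>0$. After rescaling $a$, we have $(1+z)M'+\nu M=0$. Multiplying this equation by $z$ and by $z^2$ gives the identities

$$L_2=a\partial_a\partial_r+\partial_a+\nu\partial_r,\qquad L_3=\partial_a\partial_r+a\partial_a\partial_s+\nu\partial_s .$$

As differential operators they satisfy

$$\partial_rL_2-L_3=(a\partial_a+\nu)L_1 .$$

Condition (2.2) requires

$$L_1e=-2W_{rr},\qquad L_2e=-2aW_{ar},\qquad L_3e=-2W_{ar}-2aW_{as}.$$

Apply the operator relation to $e$. For any loss with $W$ free of $r$, we obtain the necessary condition

$$(a\partial_a+\nu)W_{rr}+W_{ar}+aW_{as}=0\tag{6.13}$$

in the interior of $\Theta$. For the frontier loss the left side equals $\nu>0$. □

### 6.6. Proof of Theorem 2.5

(i) For the half-normal distribution, $M'=zM-\sqrt{2/\pi}$ and hence $M''=zM'+M$. This gives the identity

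$$L_4=\partial_a^2-a\partial_a\partial_s-\partial_s .$$

By Lemma 6.4, $L_1$ and $L_4$ span all identities. So (2.2) is

$$L_1e=-2W_{rr},\qquad L_4e=-2(W_{aa}-aW_{as}).$$

The two operators commute. Hence $L_4W_{rr}=L_1(W_{aa}-aW_{as})$ in the interior of $\Theta$. This is (2.4), and by analyticity it holds everywhere.

Conversely, assume (2.4) and let $f(a,s)$ be the expression in braces there. Take

$$e=2\int_1^sW_{rr}(a,s')\,ds'+e_0(a),\qquad e_0''(a)=2f(a,1).$$

Then $\partial_se=2W_{rr}$ and $\partial_a^2e=2f$, and both equations follow.

(ii) Here $W=\mathrm E_t\nabla U\nabla U^\top$ is free of $r$. We show that it is analytic, and then that (2.4) or (6.13) fails for small $a$.

In both models $U$ is an analytic function of $(a,s)$ times a fixed function $\Psi(Z)$, where $Z$ is affine in $\varepsilon$ with analytic coefficients:

- For half-normal $T$, $Z=\lambda\varepsilon/\sigma$ has density proportional to $e^{-z^2/(2\lambda^2)}\Phi(-z)$.
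- For gamma $T$ with unit rate, $Z=\varepsilon/\sigma_v+\sigma_v/a$ has density proportional to $e^{z\sigma_v/a}\int_0^\infty x^{\nu-1}\varphi(x+z)\,dx$.

Each is a one-parameter exponential family. The entries of $\nabla U$ are combinations of $\Psi(Z)$, $\Psi'(Z)$ and $Z\Psi'(Z)$ with analytic coefficients, and these three functions are polynomially bounded. The expectations of their products are ratios of Laplace transforms that converge for all $\lambda^{-2}>0$, or all $\sigma_v/a>0$. So $W$ is analytic on $(0,\infty)^2$.

Next, the conditional distribution of $T$ given $Y$ is its prior distribution reweighted by

$$\exp\{-a\varepsilon T/\sigma_v^2-a^2T^2/(2\sigma_v^2)\}.$$

Let $0\le a\le1$ and let $s$ range over a compact subset of $(0,\infty)$. If $a|\varepsilon|\le\sigma_v^2/2$, the weight lies between $\exp\{-T/2-T^2/(2\sigma_v^2)\}$ and $e^{T/2}$, so all conditional moments are bounded. Otherwise $1/a<2|\varepsilon|/\sigma_v^2$, and (6.1) bounds them by polynomials in $\varepsilon$. All derivatives of $U$ are thus polynomially bounded, uniformly down to $a=0$. Writing $\varepsilon=\sigma_v\mathcal N(0,1)-aT$ shows that $W$ is smooth up to $a=0$. Its Taylor expansion may therefore be differentiated.

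Let $k_j$ be the cumulants of $T$. Expanding the weight gives

$$U=k_1a-\frac{k_2a^2\varepsilon}{\sigma_v^2}+\frac{a^3}{2\sigma_v^2}\Big\{k_3\Big(\frac{\varepsilon^2}{\sigma_v^2}-1\Big)-2k_1k_2\Big\}+O(a^4),$$

with a remainder that is polynomially bounded in $\varepsilon$. Since $\mathrm E_t\varepsilon=-k_1a$,

$$\mathrm E_t\partial_aU=k_1-\frac{k_1k_2a^2}{\sigma_v^2}+O(a^3),\qquad\operatorname{Var}_t\partial_aU=\frac{4k_2^2a^2}{\sigma_v^2}+O(a^3).$$

Also $\partial_rU=k_2a^2/\sigma_v^2+O(a^3)$ and $\partial_sU=O(a^2)$. Therefore

$$W_{rr}=\frac{k_2^2a^4}{\sigma_v^4}+O(a^5),\qquad W_{ar}=\frac{k_1k_2a^2}{\sigma_v^2}+O(a^3),\qquad W_{as}=O(a^2),$$

$$W_{aa}=k_1^2+\frac{(4k_2^2-2k_1^2k_2)a^2}{\sigma_v^2}+O(a^3).$$

For gamma $T$, the left side of (6.13) is $\nu^2a^2/\sigma_v^2+O(a^3)$.

For half-normal $T$, use $\partial_s\sigma_v^{-2}=-2\sigma_v^{-4}$ and $k_1^2+k_2=1$. The left side of (2.4) minus the right side is

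$$\{12k_2^2-8k_2^2+4k_1^2k_2\}\frac{a^2}{\sigma_v^4}+O(a^3)=4\Big(1-\frac2\pi\Big)\frac{a^2}{\sigma_v^4}+O(a^3).$$

Neither analytic function is identically zero, so neither vanishes on an open set. The necessary condition fails for every $\Theta$. □

### 6.7. Proofs for Section 3

**Verification of (3.1).** Put

$$\Pi(x)=\tfrac{11}5-16x^4+\tfrac{128}{15}x^6-\tfrac{17}{15}x^8+\tfrac1{25}x^{10}.$$

The half-normal moments are $\mathrm ET^{2j}=(2j-1)!!$ and $\mathrm ET^{2j+1}=\sqrt{2/\pi}\,(2j)!!$. They give

$$\mathrm E\Pi(T)=1,\qquad\mathrm E\Pi''(T)=2,\qquad\mathrm E\Pi'(T)=\mathrm E\Pi'''(T)=\mathrm E\Pi^{(4)}(T)=0 .$$

We have $\Pi'(0)=\Pi''(0)=\Pi'''(0)=0$. The formula $\mathrm E\,Tf(T)=\sqrt{2/\pi}f(0)+\mathrm Ef'(T)$ then gives

$$\mathrm E\,T\Pi'(T)=\mathrm E\,T^2\Pi''(T)=2,\qquad\mathrm E\,T\Pi''(T)=\mathrm E\,T\Pi'''(T)=0 .$$

By scaling, take $t=(r,1,s)$, and let $\tau=(r',a',s')$. The Hermite polynomials remove normal noise of variance $2s$, and $\Pi$ is even. Hence

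$$S(t,\tau)=2s+\sum_{j\ge0}\frac{(s'-s)^j}{j!}\,\mathrm E\,\Pi^{(2j)}(a'T+r-r').$$

Expanding to second order and inserting the values above yields

$$S(t,\tau)=2s'+a'^2+(r-r')^2+O(|t-\tau|^3).$$

Thus $G\equiv0$ and $H\equiv W$, and Theorem 2.2(i) applies. □

**Proof of Theorem 3.1.** For every $t_0$, the function $\ell(\cdot,\cdot\,;t_0)$ has $G\equiv0$ and

$$H(t;t_0)=\partial_t\mu(t,t_0)^\top W(t_0)\,\partial_t\mu(t,t_0).$$

The information equality gives $\partial_t\mu(t,t_0)=I_k$ at $t=t_0$. So $H(t;t_0)=W(t)+O(|t-t_0|)$.

Condition on the pilot. When $G\equiv0$, the proof of (6.7) uses only bounds on the $t$-derivatives of $\ell$, and these are uniform in $t_0$. It therefore applies with $H(\theta(x);\tilde\theta(x))$ in place of $H(\theta(x))$, with constants free of the pilot. Consistency of the pilot gives $B_H\to B_W$ and $V_H\to V_W$ in probability. The proof of Theorem 2.1(iii) now gives (2.1). □
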